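# ONE UNKNOWN CLOCK AND TWO

Claude

*Autonomous unpublished manuscript*

## Minimax inference from infinite samples under the homeomorphisms of the line

**1. Introduction.** Stein [17, section 3] showed that a testing problem invariant under the homeomorphisms of a circle need not have an invariant minimax test, and he left open the same question for the line. If the line is time, an increasing homeomorphism is a clock running at an unknown and variable rate. The principle of invariance then says that events timed by such a clock tell us their order, but nothing about the durations between them. I shall ask whether this is so for an infinitely long record of events, and whether, if it is so for one record, it remains so for two independent records timed by two unrelated clocks. For the processes considered here it is so for one record and not for two.

Take two semi-Markov models with the same finite state space, initial state and irreducible transition matrix. Their holding times are to have continuous distributions with finite means. Each record is observed forever, on its own completely unknown clock, and all procedures are Borel measurable. We shall prove the following.

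(i) From one record, no test between the two models has minimum power greater than its size.

(ii) From two independent records, there is a test of size 0 and power 1 whenever the vectors of mean holding times are not proportional. Indeed the long-run fraction of true time spent in each state has an explicit estimate which is consistent uniformly in both clocks.

(iii) If the vectors of mean holding times are proportional, no finite number of records gives a test with minimum power greater than its size.

(iv) Suppose they are not proportional, and that for each of \(k\) independent records we must decide which model produced it. The minimax expected number of wrong decisions is \(1/2\), whatever the value of \(k\). Procedures which are invariant, or which treat the records separately, have maximum risk at least \(k/2\).

The same arguments answer Stein's question in the negative, and show exactly where the failure begins. Let the sample space be the orbit of a finite or countable family of distinct real numbers under the increasing homeomorphisms. Every invariant testing problem on this space has an invariant minimax test if and only if the family is finite, tends to \(+\infty\), or tends to \(-\infty\). In every other case there is an invariant problem with a test of size 0 and power 1, although all invariant tests are constant.

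The Hunt–Stein theorem [9, section 8.5] and its version in Orbanz [13] assume dominated families of distributions, and do not apply here. For finite samples the natural tool is Ramsey's theorem. Moran, Snir and Manber [12] used it to reduce decision procedures to order comparisons, and Pestov [14] used it to prove that our group is extremely amenable. I make no claim for the finite case. For (i) we need an extension of the theorem of Galvin and Prikry [4] to random subsequences which depend on an auxiliary observation. Its proof uses ultrafilter trees, as in Louveau [11], and an approximation by stopping rules, as in Purves and Sudderth [15]. Blackwell [1] found a related limitation of Borel procedures.

In the other direction, Solecki [16] (see [3, Theorem 4.4.6]) proved that a Polish group with a "free subgroup at 1" is the union of two Borel left Haar null sets. Read statistically, this gives a test of size 0 and power 1 when an entire element of the group is observed. So the mere possibility of such tests under a large transitive group is not new. Gardiner [5] has classified the countably infinite order types for which a partition relation can hold on the line. Our classification is analogous but different, since a bounded increasing sequence falls on the positive side of that one and on the negative side of ours.

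Renewal processes with an unknown clock are the trend-renewal processes of [10]. Independent processes serve as a background clock in Gotovos et al. [6], but there all the processes share one time scale. Statement (iv) resembles the infinite hat problems [7], in which the axiom of choice lets nearly every player guess correctly. Here the procedure is explicit. I do not know of earlier results like (i)–(iv).

Section 2 fixes the terms. Section 3 gives an elementary example based on a convergent sequence. Sections 4, 5 and 6 treat one record, several records, and the limits of what several records reveal. Section 7 contains the classification.

**2. Invariant problems and records.** Let \(\mathcal G\) be the group of increasing homeomorphisms of the line, operating on sequences coordinate by coordinate. A *clock* is an increasing homeomorphism of \([0,\infty)\) onto itself. The logarithm identifies the group of clocks with \(\mathcal G\).

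A hypothesis is a nonempty family of distributions, and a test is a measurable function with values in \([0,1]\). Its *size* is the supremum of its expectation under \(H_0\), and its *power* is the infimum under \(H_1\). A test is *minimax* at level \(\alpha\) if it has the greatest power among tests of size at most \(\alpha\). It is *perfect* if it has size 0 and power 1. The hypotheses are *indistinguishable* if no test has power greater than its size. We write
\[
d(X,X')=\sup_B|P\{X\in B\}-P\{X'\in B\}|.
\]
This distance is not increased by mixing or by a common randomization. For sequences of independent terms it is at most the sum of the distances between the terms.

A *model* \(\theta\) consists of an irreducible stochastic matrix \(p\) on a finite set of states and, for each state \(x\), a continuous distribution \(F_x\) on \((0,\infty)\) with finite mean \(\mu_x\). Let \(W=(W_0,W_1,\dots)\) be a Markov chain with matrix \(p\), started at a given state. Given \(W\), let \(\tau_0,\tau_1,\dots\) be independent, with \(\tau_n\) distributed according to \(F_{W_n}\). Put
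\[
S_n=\tau_0+\dots+\tau_{n-1},\qquad N(v)=\max\{n:S_n\le v\},\qquad Z(v)=W_{N(v)},
\]
and \(S=(S_1,S_2,\dots)\). Jumps from a state to itself are allowed and are recorded, so that renewal processes are the models with one state.

Let \(\rho\) be the stationary distribution of \(p\), and put
\[
\bar\mu=\sum_x\rho_x\mu_x,\qquad \pi(x)=\rho_x\mu_x/\bar\mu. \tag{2.1}
\]
We need two standard facts of Markov renewal theory [2, chapter 10]. For each initial state \(y\),
\[
E_yN(v)<\infty,\qquad \lim_{v\to\infty}P_y\{Z(v)=x\}=\pi(x). \tag{2.2}
\]
Continuity of the \(F_x\) excludes the lattice case. Also \(S_n/n\to\bar\mu\) with probability one, and therefore in mean, since the \(\tau_n\) are uniformly integrable.

A *record* is the pair \((gS,W)\), where \(g\) is an unknown nonrandom clock. Several records are always independent, and no relation is assumed among their clocks. The clocks operate transitively on
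\[
\mathcal T=\{t:0<t_1<t_2<\cdots,\ t_n\to\infty\},
\]
so that an invariant procedure can use only the sequences of states.

**3. An example of a perfect test when all invariant tests are constant.** Under \(H_q\), for \(q=0,1\), call the index \(n\ge1\) *long* if \(n\equiv q\pmod 2\), and *short* otherwise. Define
\[
x_1=0,\qquad x_{n+1}-x_n=\begin{cases}2^{-n}&\text{if } n \text{ is long},\\ 4^{-n}&\text{if } n\text{ is short}.\end{cases}\tag{3.1}
\]
We observe \(Y_n=g(x_n+U)\), \(n=1,2,\dots\), where \(U\) is uniformly distributed on \([0,1]\) and \(g\in\mathcal G\) is unknown. Since \(\mathcal G\) is transitive on bounded strictly increasing sequences, invariant tests are constant.

Put \(D_n=|Y_{n+1}-Y_n|\), and call \(n\ge2\) a *peak* if \(D_{n-1}<D_n\) and \(D_n\ge D_{n+1}\).

**Theorem 1.** *For every \(g\), with probability one there are infinitely many peaks, and all but finitely many of them are long. Hence the test which rejects \(H_0\) when there are infinitely many odd peaks is perfect.*

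*Proof.* Let \(I_n=[x_n,x_{n+1}]\), and let \(D_n(u)\) be the length of \(g(I_n+u)\). The first step is in the spirit of Stein's observation that at most one of several disjoint arcs can be stretched beyond a half circle.

Fix a short \(n\ge 2\). Suppose it is a peak for both \(U=u\) and \(U=u'\), where \(4^{-n}\le u'-u\le2^{-n-1}\). Then \(I_n+u'\subset I_{n+1}+u\) and \(I_n+u\subset I_{n-1}+u'\). This gives
\[
D_n(u')\le D_{n+1}(u)\le D_n(u)\le D_{n-1}(u')<D_n(u'),
\]
which is impossible. So within any interval of length \(2^{-n-1}\), the values of \(u\) making \(n\) a peak form a set of diameter at most \(4^{-n}\). The probability that \(n\) is a peak is therefore at most \(2^{1-n}\). By the Borel–Cantelli lemma there are only finitely many short peaks.

The \(D_n\) are positive and tend to 0. So whenever \(D_{n-1}<D_n\), there is a peak at \(n\) or later. If with positive probability there were only finitely many peaks, then for some \(n_0\) the set
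\[
Q=\{u\in[0,1]:D_n(u)\ge D_{n+1}(u)\text{ for all }n\ge n_0\}
\]
would have positive measure. Let \(u_0\) be a point of density of \(Q\), and put \(z=u_0+\lim x_n\). Since \(\lim_m x_m-x_n\le2^{1-n}\), we can choose \(u_n\in Q\) with
\[
x_n+u_n=z+2^{-n}\left(\tfrac18+o(1)\right).\tag{3.2}
\]
For short \(n\), both ends of \(I_n+u_n\) have the form (3.2). The ends of \(I_{n+3}+u_{n+2}\) are \(z+2^{-n}(\frac1{32}+o(1))\) and \(z+2^{-n}(\frac5{32}+o(1))\). For all large short \(n\), the second interval thus contains the first, and
\[
0<D_n(u_n)\le D_{n+3}(u_{n+2})\le D_{n+2}(u_{n+2}).
\]
But \(D_n(u_n)\to0\), because \(g\) is continuous at \(z\). This contradiction completes the proof. ∎

The proof applies without change to decreasing \(g\). The example therefore also answers Stein's question for the group of all homeomorphisms of the line.

**4. A single sequence tending to infinity.** Let \(\mathcal W\) be a measurable space, on which the clocks operate trivially, and let \(\nu\) be a probability measure on it.

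**Theorem 2.** *For every test \(\varphi\) on \(\mathcal T\times\mathcal W\) there is a test \(\psi\) on \(\mathcal W\) such that*
\[
\inf_gE\varphi(gS,W)\le E\psi(W)\le\sup_gE\varphi(gS,W)\tag{4.1}
\]
*for every random element \((S,W)\) of \(\mathcal T\times\mathcal W\) in which the distribution of \(W\) is absolutely continuous with respect to \(\nu\). Here \(g\) ranges over all clocks.*

Nothing is assumed about the conditional distribution of \(S\) given \(W\). In an invariant testing problem where \(\nu\) dominates the distributions of \(W\), the test \(\psi\) has no greater size and no less power than \(\varphi\). The tests \(\psi\) of size at most \(\alpha\) form a weak-star compact subset of \(L^\infty(\nu)\), on which the power is upper semicontinuous. So such a problem has an invariant minimax test at every level.

Statement (i) of the introduction follows from (4.1), since there \(W\) has the same distribution under both models.

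To prove the theorem we first pass to sequences of integers. Let \(\mathcal M\) be the space of all sequences \(M=(m_1,m_2,\dots)\) of positive integers, with the product topology. Let \(\mathcal A\) be the set of strictly increasing ones. For \(A\in\mathcal A\) put \(M\circ A=(m_{a_1},m_{a_2},\dots)\). From now on \(U=(U_1,U_2,\dots)\) is a sequence of independent variables, uniform on \([0,\frac12]\) and independent of everything else.

A *grid* is a sequence \(0=c_0<c_1<\cdots\) tending to infinity, with cells \((c_{i-1},c_i]\). It *separates* \(S\) if no cell contains two terms of \(S\). In that case let \(A\in\mathcal A\) list the indices of the occupied cells. Otherwise put \(A=(1,2,\dots)\). Given finitely many random elements of \(\mathcal T\), there is a grid separating each with probability at least \(1-\varepsilon\). It suffices to subdivide \((r-1,r]\), for each \(r\), so finely that the probability of failure there is at most \(\varepsilon2^{-r}\).

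**Lemma 1.** *Let \(0<\varepsilon<1\). Suppose we are given finitely many random pairs \((S,W)\), and a grid separating each \(S\) with probability at least \(1-\varepsilon\). Then there are clocks \(g_{M,U}\), depending measurably on \(M\in\mathcal A\) and \(U\), such that for every \(M\) and each of the pairs*
\[
d\big((g_{M,U}S,W),\ (M\circ A+U,W)\big)\le3\varepsilon.\tag{4.2}
\]

*Proof.* Choose \(0<\delta_i<c_i-c_{i-1}\) so that each \(S\) meets \((c_{i-1},c_{i-1}+\delta_i)\) with probability at most \(\varepsilon2^{-i}\). Define \(g=g_{M,U}\) by linear interpolation from
\[
g(0)=0,\qquad g(c_{i-1}+\delta_i)=m_i+U_i,\qquad g(c_i)=m_i+U_i+\varepsilon2^{-i-1}.
\]
With probability at least \(1-2\varepsilon\), the sequence \(S\) is separated and avoids all these small intervals. Given such a value of \((S,W)\), the \(g(S_n)\) are independent. Each is distributed as \(m_{a_n}+U_n\) translated by at most \(\varepsilon2^{-a_n-1}\). The conditional distance is therefore at most \(\sum_n\varepsilon2^{-a_n}\le\varepsilon\). ∎

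Next fix a nonprincipal ultrafilter \(\mathcal F\) on the positive integers. For a finite sequence \(s\), write \(|s|\) for its length and \(sM\) for \(s\) followed by \(M\). Put
\[
M|n=(m_1,\dots,m_n),\qquad M^{(n)}=(m_{n+1},m_{n+2},\dots),\qquad K_s=\{M:sM\in K\}.
\]
A *body* is a set of the form \(\{M:m_{n+1}\in B_{M|n}\text{ for all }n\ge0\}\), where every \(B_s\) belongs to \(\mathcal F\). A subset of \(\mathcal M\) is *large* if it contains a body. Large sets are nonempty, the intersection of two is large, and \(\mathcal A\) is large. We need four further properties. They are essentially known [11], [15], but the proofs are short.

(a) *If \(K_{(m)}\) is large for all \(m\) in a member of \(\mathcal F\), then \(K\) is large.* This is immediate.

(b) *If a large set \(K(s)\) is given for each \(s\), then the set of \(M\) with \(M^{(n)}\in K(M|n)\) for all \(n\ge0\) is large.* Indeed, given \(M|n\), the bodies contained in \(K(M|0),\dots,K(M|n)\) require only that \(m_{n+1}\) lie in \(n+1\) members of \(\mathcal F\).

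(c) *If \(K\) is a Borel set, then for each \(s\) either \(K_s\) or its complement is large.*

The sets with this property include those determined by one coordinate, and they are closed under complementation. Let \(K=\bigcup_jK^j\), where each \(K^j\) has the property. Since their sections have it too, it is enough to treat the empty \(s\). Suppose \(K\) is not large, and call \(s\) bad if \(K_s\) is not large. By (a), if \(s\) is bad then the set of \(m\) for which \(sm\) is bad belongs to \(\mathcal F\). So the \(M\) whose initial segments are all bad form a large set. For bad \(s\), the complement of \(\bigcup_{j\le|s|}K^j_s\) is large. Now (b) gives a large set disjoint from every \(K^j\).

(d) *For every Borel function \(r\) from \(\mathcal M\) to the positive integers there is a continuous such function \(r^*\), nondecreasing for the coordinatewise order, with \(r\le r^*\) on a large set.*

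By (c), for each \(s\) there is a large set \(K(s)\) on which \(M\mapsto r(sM)\) either is constant or always exceeds \(|s|\). Let \(C\) be a body inside the set given by (b). If \(M\in C\) and \(n\ge r(M)\), the first alternative must hold for \(s=M|n\). Thus \(r\) is continuous on \(C\).

We can map \(\mathcal M\) continuously onto \(C\), fixing the points of \(C\), by replacing in succession each forbidden coordinate by the least permitted one. So the restriction of \(r\) to \(C\) has a continuous extension \(r'\) to \(\mathcal M\). Put
\[
r^*(M)=\max\{r'(M'):M'\le M\}.
\]
The set \(\{M'\le M\}\) is compact. Hence the maximum exists, and there is an \(n\) such that \(r'\) is constant on each cylinder of length \(n\) meeting this set. Then \(r^*\) is constant on the cylinder determined by \(M|n\), which proves (d).

**Lemma 2.** *For every bounded measurable \(\Phi\) on \(\mathcal M\times\mathcal W\) there is \(\psi\in L^\infty(\nu)\) with the following property. If \(\lambda\) is a finite measure on \(\mathcal A\times\mathcal W\) whose second marginal is absolutely continuous with respect to \(\nu\), and \(\varepsilon>0\), then*
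\[
\left|\int\Phi(M\circ A,w)\,d\lambda(A,w)-\int\psi(w)\,d\lambda(A,w)\right|<\varepsilon\tag{4.3}
\]
*for all \(M\) in a large set.*

*Proof.* Call \(\Phi\) *regular*, with *value* \(\psi\), if the assertion holds for it. Denote the first integral in (4.3) by \(I(M,\Phi)\). Regular functions form a linear space. Taking for \(\lambda\) a point mass times a restriction of \(\nu\), we see that the value is unique, and that passing to values preserves inequalities. A function of \(w\) alone is its own value. Put \(\Phi_s(M,w)=\Phi(sM,w)\).

We first show that if every \(\Phi_{(m)}\) is regular, with value \(\psi_m\), then \(\Phi\) is regular. The \(\psi_m\) are uniformly bounded, so they have a weak-star limit \(\psi\) along \(\mathcal F\). If \(\lambda\) is concentrated on \(\{a_1=i\}\), then
\[
I(M,\Phi)=\int\Phi_{(m_i)}(M^{(i)}\circ A',w)\,d\lambda,\qquad A'=(a_2-i,a_3-i,\dots).
\]
For each \(m_i\), this is within \(\varepsilon/2\) of \(\int\psi_{m_i}d\lambda\) for a large set of \(M^{(i)}\). For all \(m_i\) in a member of \(\mathcal F\), that integral is within \(\varepsilon/2\) of \(\int\psi\,d\lambda\). By (a), (4.3) holds on a large set. A general \(\lambda\) is a finite sum of such measures plus a measure of arbitrarily small mass, so \(\Phi\) is regular.

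From a function which is not regular we can therefore construct, one coordinate at a time, an \(M\) for which no \(\Phi_{M|n}\) is regular. Thus
\[
\text{if every }M\text{ has an initial segment }s\text{ with }\Phi_s\text{ regular, then }\Phi\text{ is regular.}\tag{4.4}
\]

Let \(\mathcal R\) be the linear space of bounded measurable \(\Phi\) for which all the \(\Phi_s\), including \(\Phi\) itself, are regular. By (4.4) it contains the bounded measurable functions of \(w\) and finitely many coordinates of \(M\). By the monotone class theorem it remains to show that \(\mathcal R\) is closed under bounded increasing limits. Let \(\Phi^j\in\mathcal R\) increase to \(\Phi\). It suffices to prove that \(\Phi\) is regular, for the same argument applies to each \(\Phi_s\).

For a continuous function \(r\) from \(\mathcal M\) to the positive integers, put
\[
\Phi^{[r]}(M,w)=\Phi^{r(M)}(M,w).
\]
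This is regular by (4.4). Its value \(\psi^{[r]}\) increases with \(r\), so these values form a bounded family directed upward. Their essential supremum \(\psi\) is the limit of an increasing sequence of them. Hence for every \(\lambda\) of the kind considered,
\[
\int\psi\,d\lambda=\sup_r\int\psi^{[r]}d\lambda .
\]
Since \(\Phi\ge\Phi^{[r]}\), it follows that \(I(M,\Phi)>\int\psi\,d\lambda-\varepsilon\) on a large set.

For the other inequality let \(r(M)\) be the least \(j\) with \(I(M,\Phi^j)>I(M,\Phi)-\varepsilon\). This is a finite Borel function. Take \(r^*\) from (d). If \(M\) and \(A\) are increasing, then \(M\circ A\ge M\). So on a large set of \(M\) we have \(r^*(M\circ A)\ge r^*(M)\ge r(M)\) simultaneously for all \(A\in\mathcal A\). Consequently, on a large set,
\[
I(M,\Phi)-\varepsilon<I(M,\Phi^{[r^*]})<\int\psi^{[r^*]}d\lambda+\varepsilon\le\int\psi\,d\lambda+\varepsilon .
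\]
Thus \(\Phi\) is regular with value \(\psi\). ∎

*Proof of Theorem 2.* Put \(\Phi(M,w)=E\varphi(M+U,w)\) for \(M\in\mathcal A\), and \(\Phi=0\) elsewhere. Let \(\psi\) be a version of its value with \(0\le\psi\le1\). Given \((S,W)\) and \(\varepsilon\), choose a grid as in Lemma 1, and let \(\lambda\) be the distribution of \((A,W)\). Choose \(M\in\mathcal A\) satisfying (4.3). By (4.2),
\[
|E\varphi(g_{M,U}S,W)-E\psi(W)|<4\varepsilon.
\]
The first expectation is an average of \(E\varphi(gS,W)\) over clocks, so it lies between the outer members of (4.1). Now let \(\varepsilon\to0\). ∎

**5. Estimation from two or more records.** Suppose we have \(k\ge2\) records, the \(i\)th coming from a model \(\theta_i\) with clock \(g_i\). We lay them side by side, treating equal readings of the different clocks as simultaneous. This is an arbitrary convention and is not invariant. Let \(Y^i(t)\) be the state shown by record \(i\) at reading \(t\).

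The idea is to inspect each record at moments supplied by the others. Such moments are independent of it, but if it is relatively slow they may be almost the same moment in its true time. We can guard against this by counting its jumps. The count must be used smoothly, so that it does not bias the inspection.

Put \(t_0=0\) and proceed by rounds \(j=1,2,\dots\). Let \(R^i_j\) be the reading at which record \(i\) makes its \(j\)th jump after \(t_{j-1}\), and put
\[
t_j=\max_iR^i_j,\qquad\sigma^i_j=\max_{l\ne i}R^l_j,\qquad
\alpha^i_j=\min(n^i_j/j,\,1),\tag{5.1}
\]
where \(n^i_j\) is the number of jumps of record \(i\) in \((t_{j-1},\sigma^i_j]\). Thus we inspect a record when all the others have completed their quota of \(j\) jumps, and weight the result by the fraction of its own quota which it has completed. Define
\[
\Lambda^i_J=\sum_{j\le J}\alpha^i_j,\qquad
\Lambda^i_J(x)=\sum_{j\le J}\alpha^i_j\,1\{Y^i(\sigma^i_j)=x\}.
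\]
In each round only a record which finishes strictly last can have weight less than 1. Therefore
\[
\Lambda^i_J+\Lambda^l_J\ge J\qquad(i\ne l).\tag{5.2}
\]

**Theorem 3.** *Let \(\pi_i\) be given by (2.1) for the model \(\theta_i\). For all clocks, each \(i\) and each state \(x\),*
\[
\frac{\Lambda^i_J(x)-\pi_i(x)\Lambda^i_J}{J}\longrightarrow0\tag{5.3}
\]
*with probability one. The root mean square of the left side is at most*
\[
J^{-1/2}+J^{-1}\sum_{j\le J}b_i(j),\tag{5.4}
\]
*where the sequence \(b_i(j)\) tends to 0 and depends only on \(\theta_i\).*

*Proof.* Fix \(i\) and \(x\), and omit the index \(i\). Put
\[
\Delta_j=\alpha_j\big(1\{Y(\sigma_j)=x\}-\pi(x)\big),\qquad e_{yx}(v)=P_y\{Z(v)=x\}-\pi(x).
\]
Let \(\mathcal H_n\) be generated by all the other records together with \(W_0,\dots,W_n,S_1,\dots,S_n\). Let \(\kappa\) be the index of the first jump of our record after the reading \(t_{j-1}\).

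The rounds completed before the reading \(g(S_n)\) are determined by \(\mathcal H_n\). So \(\kappa\) is a stopping time, and \(t_{j-1},\Delta_1,\dots,\Delta_{j-1}\) are \(\mathcal H_\kappa\) measurable. The true time of inspection \(u=g^{-1}(\sigma_j)\) is also \(\mathcal H_\kappa\) measurable, because it depends only on \(t_{j-1}\) and the other records. Now
\[
\Delta_j=\frac1j\sum_{n=0}^{j-1}1\{S_{\kappa+n}\le u\}\big(1\{Z(u)=x\}-\pi(x)\big).
\]
Applying the Markov property at \(\kappa+n\) to the \(n\)th term gives
\[
E(\Delta_j\mid\mathcal H_\kappa)=\frac1j\,E\Big(\sum_{n=0}^{j-1}1\{S_{\kappa+n}\le u\}\,e_{W_{\kappa+n},\,x}(u-S_{\kappa+n})\ \Big|\ \mathcal H_\kappa\Big).\tag{5.5}
\]
For \(h>0\), the conditional expectation of the number of terms with \(u-h\le S_{\kappa+n}\le u\) is at most \(1+\max_yE_yN(h)\). This follows from the Markov property at the first such jump. Hence (5.5) is bounded in absolute value by
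\[
b(j)=\inf_{h>0}\Big\{\max_{x,y}\sup_{v>h}|e_{yx}(v)|+\frac{1+\max_yE_yN(h)}j\Big\},
\]
which tends to 0 by (2.2).

The same bound holds for \(E(\Delta_j\mid\Delta_1,\dots,\Delta_{j-1})\). Subtracting these conditional expectations from the \(\Delta_j\) leaves martingale differences with variances at most 1. Their orthogonality gives (5.4), and the strong law for martingales gives (5.3). ∎

Suppose first that two records come from the same model. By (5.2) the estimate
\[
\hat\pi_J(x)=\frac{\Lambda^1_J(x)+\Lambda^2_J(x)}{\Lambda^1_J+\Lambda^2_J}\tag{5.6}
\]
converges to \(\pi(x)\) with probability one. Its root mean square error is at most twice (5.4), whatever the two clocks may be. It uses only finitely many jumps, although their number depends on the clocks and has no uniform bound.

The transition frequencies determine \(p\) and \(\rho\), and \(\mu_x\) is proportional to \(\pi(x)/\rho_x\). So two records determine the mean holding times up to a common factor, which proves (ii). For a finite irreducible Markov chain in continuous time they determine the generator up to a constant multiple.

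The records need not come from the same model. Call record \(i\) *resolved* if \(\Lambda^i_J\ge J/2\) for infinitely many \(J\). This is an observable event, and by (5.2) at most one record is unresolved. For a resolved record, \(\Lambda^i_J(x)/\Lambda^i_J\) converges to \(\pi_i(x)\) along these values of \(J\), outside a null set. Thus we learn all but at most one of \(\pi_1,\dots,\pi_k\) exactly, and we know which ones we have learned.

**Corollary.** *Let \(\theta,\theta'\) have the same transition matrix and initial state, and vectors of mean holding times which are not proportional. Suppose each of \(k\ge1\) records comes from one of these models, and the loss is the number of records wrongly classified. The minimax risk is \(1/2\). A procedure which is invariant under separate changes of the \(k\) clocks, or which classifies each record from that record alone, has maximum risk at least \(k/2\).*

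*Proof.* Classify the resolved records by their \(\pi_i\), and toss a coin for the remaining one, if any. For \(k=1\) simply toss a coin. The risk is at most \(1/2\).

For the lower bound fix the models and clocks of records \(2,\dots,k\). Apply Theorem 2 to the decision about record 1, taking for \(W\) its sequence of states together with all the other records. This \(W\) has the same distribution whether \(\theta_1=\theta\) or \(\theta_1=\theta'\). By (4.1) the suprema of the two error probabilities add up to at least 1, so one of them is at least \(1/2\).

For separate procedures the maximum risks add. An invariant procedure uses only the sequences of states, whose distribution is the same under all \(2^k\) assignments of models. Its average risk over these assignments is \(k/2\). ∎

Minimax risks of independent problems ordinarily add, as one sees by taking a product of least favorable prior distributions. That argument fails here. For any priors on the clock under \(\theta\) and \(\theta'\), the resulting distributions \(P,P'\) of one record are mutually singular, since \(P\times P\) and \(P'\times P'\) are so by (ii). For one record, therefore, every Bayes risk is 0 while the minimax risk is \(1/2\).

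**6. Holding times with proportional means.** We now show that nothing more about the \(F_x\) can be learned.

**Theorem 4.** *Let \(\theta,\theta'\) have the same transition matrix and initial state, and proportional vectors of mean holding times. There are prior distributions for the clock under \(\theta\) and under \(\theta'\) which make the two distributions of a record arbitrarily close in the distance \(d\). Hence the models are indistinguishable from any finite number of records.*

For example, with no restriction on the trends, the hypothesis that \(k\) trend-renewal processes are Poisson cannot be tested against any other continuous renewal distribution with finite mean.

We use the following known fact [8, Theorem 10]. For every \(r\) and \(\delta>0\) there are bounded random positive integers \(\xi_1<\dots<\xi_r\) such that
\[
d\big((\xi_{a_1},\dots,\xi_{a_n}),\ (\xi_1,\dots,\xi_n)\big)\le\delta\quad\text{whenever }1\le a_1<\dots<a_n\le r.\tag{6.1}
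\]

*Proof.* A change of scale can be absorbed in the clock. So we may suppose that the \(\mu_x\) are the same in both models and that \(\bar\mu=1\). Let \(0<\varepsilon<1\). We first show that the numbers of jumps before certain random times carry little information. We then construct a clock which hides nearly everything else.

For an integer \(L\), let \(V\) be uniform on \([L,2L]\) and independent of \((S,W)\). Given \((S,W)\), the count \(N(V)\) has the distribution
\[
q_L(n)=L^{-1}\,\mathrm{length}\big([S_n,S_{n+1})\cap[L,2L]\big).
\]
Replacing \([L,2L]\) by \([S_L,S_{2L}]\) gives a measure \(\tilde q_L\), equal to \(\tau_n/L\) for \(L\le n<2L\) and to zero elsewhere. Let \(\hat q_L\) be \(\tilde q_L\) normalized to have mass 1. Both \(\|q_L-\tilde q_L\|_1\) and \(\|\tilde q_L-\hat q_L\|_1\) are at most
\[
\eta_L=L^{-1}\big(|S_L-L|+|S_{2L}-2L|\big),
\]
and \(E\eta_L\to0\). Choose integers \(L_j\) with \(L_{j+1}>2L_j\) and \(E\eta_{L_j}\le\varepsilon2^{-j}\) in both models. Let the \(V_j\) be uniform on \([L_j,2L_j]\), independent of each other and of \((S,W)\). Put \(N_j=N(V_j)\) and \(N_0=0\).

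Given \((S,W)\), let the \(\hat N_j\) be independent with distributions \(\hat q_{L_j}\). In either model, \((W,(N_j))\) and \((W,(\hat N_j))\) are within distance \(\varepsilon\). The \(\hat q_{L_j}\) involve disjoint sets of holding times. So the \(\hat N_j\) are independent given \(W\) alone, with distributions \(E(\hat q_{L_j}\mid W)\). In expected \(\ell^1\) norm, such a distribution is within \(\varepsilon2^{-j}\) of
\[
E(\tilde q_{L_j}(n)\mid W)=\frac{\mu_{W_n}}{L_j}\,1\{L_j\le n<2L_j\}.
\]
This measure and the distribution of \(W\) are common to the two models. Therefore
\[
\text{the two distributions of }(W,(N_j))\text{ are within distance }3\varepsilon.\tag{6.2}
\]

Now choose a grid which, in both models, separates the sequence obtained by merging \(S\) with \((V_j)\), with probability at least \(1-\varepsilon\). Let \(\beta_j\) and \(r_j\) be the indices of the cells containing \(V_j\) and \(2L_j\), and put \(\beta_0=0\). Take sequences \(\xi^j\), independent of each other and of everything else, satisfying (6.1) with \(r=r_j\) and \(\delta=\varepsilon2^{-j}\). By adding constants, arrange that all possible terms of \(\xi^{j+1}\) exceed all possible terms of \(\xi^j\). Define
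\[
m_i=\xi^j_i\qquad\text{for }\beta_{j-1}<i\le\beta_j.
\]
Then \(M\in\mathcal A\) is independent of \((S,W)\). Our prior is the distribution of the clock \(g_{M,U}\) of Lemma 1. By (4.2) the record is within \(3\varepsilon\) of \((M\circ A+U,W)\).

Condition on \(S,W,(V_j)\), and suppose that the merged sequence is separated. Exactly \(N_j-N_{j-1}\) terms of \(A\) lie in \((\beta_{j-1},\beta_j]\). So \(M\circ A\) is formed by stringing together subsequences of the \(\xi^j\) of these lengths. By (6.1) it is conditionally within \(\varepsilon\) of the sequence \(M^*\) formed by stringing together the initial segments of the same lengths. If some length exceeds \(r_j\), which can happen only when separation fails, put \(M^*=(1,2,\dots)\).

In either model the record is thus within \(5\varepsilon\) of \((M^*+U,W)\). The latter is obtained from \((W,(N_j))\) by a randomization which does not depend on the model. By (6.2), the two distributions of the record are within \(13\varepsilon\). For \(k\) records, choosing the clocks independently gives distance at most \(13k\varepsilon\), and \(\varepsilon\) is arbitrary. ∎

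**7. The orbits on which an invariant minimax test always exists.** Let \(x=(x_i)\) be a finite or countable family of distinct real numbers. Take as sample space its orbit \(\mathcal Gx\), with the \(\sigma\)-algebra generated by the coordinates. The invariant tests are the constants.

**Theorem 5.** *If \(x\) is finite, or tends to \(+\infty\), or tends to \(-\infty\), then any two \(\mathcal G\)-invariant hypotheses on \(\mathcal Gx\) are indistinguishable, so that a constant test is minimax at every level. For every other \(x\) there are two \(\mathcal G\)-invariant hypotheses on \(\mathcal Gx\) admitting a perfect test.*

*Proof.* If \(x\) tends to \(+\infty\), arrange it in increasing order and take exponentials. The orbit becomes \(\mathcal T\), and Theorem 2 applies with \(\mathcal W\) a single point. The case of \(-\infty\) follows by reflection. The finite case follows by appending terms tending to \(+\infty\), which the test ignores.

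Suppose \(x\) has a finite limit point. It then contains a bounded strictly monotone sequence, which by reflection we may take to be increasing. For \(q=0,1\) choose \(h_q\in\mathcal G\) carrying this sequence onto the sequence (3.1) belonging to \(H_q\). Translate all the coordinates of \(h_qx\) by one random variable, uniform on \([0,1]\), and apply an unknown \(g\in\mathcal G\). The test of Theorem 1, applied to the selected coordinates, is perfect.

In the remaining case \(x\) has no finite limit point and is unbounded in both directions. After reindexing, its orbit consists of all strictly increasing sequences \((y_n)\), \(-\infty<n<\infty\), which are unbounded in both directions. Consider the process which alternates between two states, with exponential holding times of means \((1,1)\) under \(H_0\) and \((1,2)\) under \(H_1\). Let \(S,S'\) be the jump times of two independent copies. Put
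\[
X_0=0,\qquad X_n=S_n,\qquad X_{-n}=-S'_n\qquad(n\ge1),
\]
and observe \(Y=gX\). Then \((Y_n-Y_0)\) and \((Y_0-Y_{-n})\) are the jump times of two records, with the clocks \(t\mapsto g(t)-g(0)\) and \(t\mapsto g(0)-g(-t)\). Their sequences of states are known. The estimate (5.6) for the first state converges with probability one to \(1/2\) under \(H_0\) and to \(1/3\) under \(H_1\), which gives a perfect test. ∎
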